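\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}

\begin{frontmatter}

\title{Minimal settling time in output regulation for an uncertain wave equation with output delay and one measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how fast the output of a one-dimensional unstable wave equation can be regulated when the only measurement is a delayed, noise-free tracking error. Disturbances act in all channels and come from a linear exosystem of unknown finite dimension and unknown spectrum. Only an upper bound $\bar\tau$ on the constant delay is available. First, the plant is reduced to a convolution equation. Next, a probing input identifies this equation exactly, and a predictor feedback makes the error vanish after a time independent of the initial state. Finally, matching lower bounds are proved for all causal controllers that produce finite-energy solutions. For a uniform string of unit length, the infimum of the worst-case settling times is $2\bar\tau+3$ if the destabilizing spring constant is known. If this constant is unknown, the infimum remains $2\bar\tau+3$ for $\bar\tau\le1$ and jumps to $2\bar\tau+5$ for $\bar\tau>1$. If the potential, the interior and boundary damping, the input gain and the length $\ell\le\bar\ell$ are unknown as well, it equals $2\bar\tau+5\bar\ell$. These results strengthen a theorem of Wang, Han, Huang and Zhao, which gives exponential convergence for a known plant, a known delay and one unknown frequency.
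\end{abstract}

\end{frontmatter}

\section{Introduction}

\subsection{Background}
A delay between sensor and controller is especially harmful for wave equations, where an arbitrarily small delay can destabilize a boundary feedback \cite{DLP}. A known output delay can be compensated by an observer followed by a predictor \cite{GXH}. For a string with a negative spring at its uncontrolled end, output feedback stabilization without delay was obtained by backstepping in \cite{KGBS}, and from a displacement measurement alone in \cite{FG}.

Output regulation asks in addition that a reference be tracked in the presence of disturbances. Li \emph{et al.} \cite{LZW} solved this problem for an unstable string with a known exosystem. Zhao and Guo \cite{ZG} treated a delay-free wave equation with unknown frequencies by an adaptive observer. The work closest to ours is that of Wang \emph{et al.} \cite{WHHZ}, who allowed instability, output delay and an unknown frequency at the same time. Their Theorem 2.3 states that the tracking error decays exponentially when the spring constant and the delay are known and the exosystem is a single harmonic oscillator. They left exosystems of higher dimension as the main open problem. For finite-dimensional plants, asymptotic regulation has since been obtained with an unknown number of frequencies \cite{LW}, and with unknown plant parameters and input delay \cite{ZWL}.

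Hyperbolic systems can also be brought to rest in finite time. When the model is known, minimum-time stabilization is studied in \cite{AD}, and finite-time and minimum-time output regulation in \cite{D,DG}. When the model is uncertain, the adaptive designs in \cite{AA} give asymptotic convergence. Exact identification in finite time, as developed in \cite{KK}, gives exponential regulation of a hyperbolic cascade with an unknown delay \cite{WD}. These works do not determine how much time an uncertainty must cost. To our knowledge, this question has been open even for one unknown boundary coefficient.

\subsection{Contributions and novelties}
This paper answers the question for the plant of \cite{WHHZ} and for a much larger class of strings. Throughout, solutions have finite energy, the tracking error is measured without noise, and the constant delay has a known upper bound $\bar\tau$. The contributions are the following.

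1) Exponential convergence is replaced by exact regulation in a fixed time, with the same single measurement. The exosystem may have any finite dimension and any spectrum, and no bound on either is needed. This settles the problem left in \cite{WHHZ}. The controller needs neither the value of the delay nor the spring constant $q$.

2) The minimal settling time, understood as an infimum over controllers, is found for this plant. It is $2\bar\tau+3$ if $q$ is known or $\bar\tau\le1$, and $2\bar\tau+5$ otherwise. Thus an unknown spring constant costs nothing as long as the delay does not exceed the travel time along the string. Beyond that threshold it costs one full round trip, even when the delay is known and $q$ has only two possible values. The lower bounds cover nonlinear, time-varying and discontinuous controllers. They also show that no uniform bound on the error can be guaranteed from any earlier time on.

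3) For strings with unknown bounded potential and damping, unknown boundary coefficients, unknown nonzero input gain and unknown length $\ell\le\bar\ell$, the minimal settling time is $2\bar\tau+5\bar\ell$. For long delays, this infinite-dimensional uncertainty therefore costs no more time than a choice between two spring constants.

Several tools are taken from earlier work. The reduction by regulator equations follows \cite{WHHZ}. The description of a string as a delay system in its flat output comes from \cite{MRFR}, and the predictor is a form of finite spectrum assignment \cite{MO}. Identification of convolution systems by rich or nonsmooth inputs is studied in \cite{B}. For the recovery of a potential from one designed input despite unknown initial data and sources, see \cite{FK}. The main new ingredients are the feedback probe \eqref{probe2} and the construction of indistinguishable plants in Subsection \ref{sec:lower}, which together locate the threshold.

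\subsection{Organization}
Section 2 states the problem, develops the feedforward regulator, the identifiers, the predictor and the feedback controller, and gives the minimal settling times. Section 3 proves the theorems. Section 4 works out an example in closed form, and Section 5 concludes. The lemmas of Section 2 are proved in the appendices.

\section{Main results}

\subsection{Problem statement}
We study the system
\begin{equation}\label{plant}
\left\{
\begin{array}{ll}
w_{tt}=w_{xx}+a(x)w+c(x)w_t+p_1(x)v(t), & 0<x<\ell,\ t>0,\\
w_x(0,t)=-qw(0,t)-rw_t(0,t)+p_2v(t), & t>0,\\
w(\ell,t)=bu(t)+p_3v(t), & t\ge0,\\
w(\cdot,0)=w_0,\quad w_t(\cdot,0)=w_1, &\\
y_p(t)=w(0,t-\tau), & t\ge\tau,
\end{array}\right.
\end{equation}
where $\ell>0$, $\tau\ge0$, $a,c\in L^\infty(0,\ell)$, $q\in\R$, $b\ne0$ and $r\ne1$. The last condition is needed for well-posedness. As in \cite{WHHZ}, $y_p=0$ on $[0,\tau)$. We call the plant \emph{basic} if
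\[
\ell=b=1,\qquad r=0,\qquad a=c=0.
\]
For $q>0$ this is the unstable string of \cite{WHHZ}. The exosystem and the measured tracking error are
\begin{equation}\label{exo}
\dot v=Sv,\quad v(0)=v_0\in\R^n,\qquad e(t)=y_p(t)-p_4v(t).
\end{equation}
The dimension $n$, the matrix $S\in\R^{n\times n}$, the vector $v_0$, and the coefficients $p_1\in L^\infty((0,\ell);\R^{1\times n})$ and $p_2,p_3,p_4\in\R^{1\times n}$ are arbitrary and unknown.

Inputs belong to $\mathcal U=\{u\in H^1_{\rm loc}[0,\infty):u(0)=0\}$, and the state space is $\mathcal H=H^1(0,\ell)\times L^2(0,\ell)$. An initial state $(w_0,w_1)\in\mathcal H$ is \emph{compatible} if $w_0(\ell)=p_3v_0$. This is the boundary condition at $t=0$, so it is necessary for a finite-energy solution.

\begin{lemma}\label{le:wp}
For every compatible initial state and every $u\in\mathcal U$, system \eqref{plant} has a unique solution $(w,w_t)\in C([0,\infty);\mathcal H)$. The trace $w(0,\cdot)$ belongs to $H^1_{\rm loc}[0,\infty)$. For $t\ge0$, its restriction to $[0,t+\ell]$ depends on $u$ only through $u|_{[0,t]}$.
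\end{lemma}

By a \emph{plant} we mean a choice of all the data in \eqref{plant} and \eqref{exo}, including a compatible initial state. We consider two kinds of classes, in both of which the exosystem data and the initial state are unrestricted.
\begin{itemize}
\item $\mathcal C(Q,\mathcal T)$ consists of the basic plants with $q\in Q$ and $\tau\in\mathcal T$. Here $Q\subset\R$ and $\mathcal T\subset[0,\infty)$ are nonempty, and $\bar\tau=\sup\mathcal T<\infty$.
\item $\mathcal G(\bar\tau,\bar\ell)$ consists of all plants with $\tau\le\bar\tau$ and $\ell\le\bar\ell$.
\end{itemize}

A \emph{controller} is any map $e\mapsto u$ such that $u|_{[0,t]}$ depends only on $e|_{[0,t]}$, for every $t$. It is \emph{admissible} for a class $\mathcal P$ if, for every plant in $\mathcal P$, the closed loop has a solution with $u\in\mathcal U$. This solution is unique, by Lemma \ref{le:wp} and induction over intervals of length $\ell$. Our aim is to compute the \emph{minimal settling time}
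\[
T^*(\mathcal P)=\inf\left\{T\ge0:\begin{array}{l}\text{some admissible controller gives $e(t)=0$}\\ \text{for all $t\ge T$ and all plants in $\mathcal P$}\end{array}\right\}.
\]

\subsection{Feedforward regulator design}
Let $\Pi\in W^{2,\infty}((0,\ell);\R^{1\times n})$ solve the linear initial value problem
\[
\left\{
\begin{array}{l}
\Pi''=\Pi S^2-c\Pi S-a\Pi-p_1,\\
\Pi(0)=p_4\ee^{\tau S},\quad \Pi'(0)=-q\Pi(0)-r\Pi(0)S+p_2.
\end{array}\right.
\]
Put $\varepsilon=w-\Pi v$, $y=\varepsilon(0,\cdot)$ and $d=b^{-1}(\Pi(\ell)-p_3)v$. Then
\begin{equation}\label{eps}
\left\{
\begin{array}{l}
\varepsilon_{tt}=\varepsilon_{xx}+a\varepsilon+c\varepsilon_t,\\
\varepsilon_x(0,t)=-qy(t)-ry'(t),\quad \varepsilon(\ell,t)=b(u-d)(t),\\
e(t)=y(t-\tau),\quad t\ge\tau.
\end{array}\right.
\end{equation}
The function $d$ lies in the vector space $\E$ of real \emph{exponential polynomials}, that is, of solutions of nontrivial homogeneous linear differential equations with constant coefficients. Elements of $\E$ are analytic. The space $\E$ is closed under differentiation and under convolution with compactly supported measures.

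We write $(\mu*z)(t)=\int z(t-\sigma)\mu(d\sigma)$, and $\delta_\sigma$ for the unit mass at $\sigma$. Let $\mathcal M(\lambda)$ be the set of finite real Borel measures $\mu$ on $[0,\lambda]$ with $\mu(\{0\})\neq0$.

\begin{lemma}\label{le:flat}
Let $A(x)=\frac{1-r}{2}\exp(-\frac12\int_0^xc)$ and $B(x)=\frac{1+r}{2}\exp(\frac12\int_0^xc)$. There is a bounded Borel function $k$, depending only on $a,c,q,r$, such that for $0\le x\le\ell$ and $t\ge x$,
\begin{equation}\label{flat}
\varepsilon(x,t)=A(x)y(t+x)+B(x)y(t-x)+\int_{-x}^xk(x,\sigma)y(t-\sigma)\,d\sigma.
\end{equation}
If $a=c=0$, then $k=-q/2$.
\end{lemma}

Taking $x=\ell$ in \eqref{flat} gives the equation on which the design rests:
\begin{equation}\label{io}
(\mu*e)(t)=(u-d)(t-h),\qquad t\ge\tau+2\ell,
\end{equation}
where
\[
h=\tau+\ell,\qquad \mu=b^{-1}\big[A(\ell)\delta_0+B(\ell)\delta_{2\ell}+k(\ell,\sigma-\ell)\,d\sigma\big]\in\mathcal M(2\ell).
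\]
For a basic plant we write $\mu=\mu_q$. In this case $h=\tau+1$ and
\begin{equation}\label{muq}
(\mu_q*e)(t)=\tfrac12\big[e(t)+e(t-2)-qM(t)\big],\qquad M(t)=\int_{t-2}^te(\sigma)\,d\sigma.
\end{equation}

\begin{lemma}\label{le:inv}
Let $\mu\in\mathcal M(\lambda)$. There is a locally finite measure $\rho$ on $[0,\infty)$ with $\rho*\mu=\delta_0$ and $\rho(\{0\})=1/\mu(\{0\})$. Given a bounded Borel history on $[t_0-\lambda,t_0]$ and a locally bounded Borel function $F$, the equation $\mu*z=F$ on $(t_0,\infty)$ has exactly one locally bounded Borel solution with this history. It is
\begin{equation}\label{solve}
z=z_0+\rho*\big[(F-\mu*z_0)\mathbf 1_{(t_0,\infty)}\big],
\end{equation}
where $z_0$ is the history extended by zero.
\end{lemma}

Consequently, a desired continuation $e^*$ of the error is produced by the feedforward regulator
\begin{equation}\label{ff}
u(t)=d(t)+(\mu*e^*)(t+h).
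\end{equation}
It involves the plant only through the triple $(\mu,h,d)$.

\subsection{Error-based identifiers and predictor design}

\subsubsection{Identifiers design}
Fix a design parameter $0<\eta<1/2$. We apply a probing input on an interval $[0,T_0]$ and determine $(\mu,h,d)$ at time $T_0$. A triple $(\hat\mu,\hat h,\hat d)$ with $\hat d\in\E$ \emph{fits on} an interval $J$ if
\[
(\hat\mu*e)(t)=(u-\hat d)(t-\hat h),\qquad t\in J.
\]
Two of the three identifiers use the probe $\varphi(t)=t\ee^{-t^2}$.

\begin{lemma}\label{le:probe}
Let $\nu$ be a finite measure with compact support. If $\nu*\varphi$ agrees with an element of $\E$ on an interval of positive length, then $\nu=0$.
\end{lemma}

\noindent\textbf{Case I: the plant is basic, $q$ is known, and $\tau\le\bar\tau$.}
Take $T_0=\bar\tau+2+2\eta$ and $u=\varphi$ on $[0,T_0]$. A \emph{candidate} is a triple $(\mu_q,\hat h,\hat d)$ with $1\le\hat h\le\bar\tau+1$ that fits on $[\bar\tau+2,T_0]$.

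\medskip
\noindent\textbf{Case II: the plant is basic, $q\in\R$ is unknown, and $\tau\le\bar\tau\le1$.}
Here the probe reacts to the measurement. The error is locally of class $H^1$ on either side of $\tau$, and we write $e'$ for its almost everywhere derivative. Let $e^\sharp\in L^2(0,1)$ be the nonincreasing rearrangement of $|e'|$ on $(0,1)$. It is available at time $1$, and
\begin{equation}\label{rearr}
\int_J|e'|\le\int_0^{|J|}e^\sharp\qquad\text{for every interval }J\subset[0,1].
\end{equation}
Take $T_0=\bar\tau+2+2\eta$. Define $u\in H^1(0,T_0)$ by $u=0$ on $[0,1]$ and
\begin{equation}\label{probe2}
u'(1+s)=
\begin{cases}
e^\sharp(s)+s^{-1/3}, & 0<s<\eta,\\
-|e'(1+s)|-(s-\eta)^{-1/3}, & \eta<s<2\eta,\\
0, & 2\eta<s<T_0-1.
\end{cases}
\end{equation}
A candidate is a triple $(\mu_{\hat q},\hat h,\hat d)$ with $\hat q\in\R$ and $1\le\hat h\le\bar\tau+1$ that fits on $[\hat h+1,T_0]$.

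\medskip
\noindent\textbf{Case III: the plant belongs to $\mathcal G(\bar\tau,\bar\ell)$.}
Take $T_0=\bar\tau+4\bar\ell+2\eta$ and $u=\varphi$ on $[0,T_0]$. A candidate is a triple $(\hat\mu,\hat h,\hat d)$ with $\hat\mu\in\mathcal M(2\bar\ell)$ and $0<\hat h\le\bar\tau+\bar\ell$ that fits on $[\bar\tau+2\bar\ell,T_0]$.

\medskip
In each case, the set of candidates depends only on the stated prior information and on $e|_{[0,T_0]}$.

\begin{theorem}\label{th:id}
In each of Cases I--III, for every exosystem and every compatible initial state, there is exactly one candidate, namely $(\mu,h,d)$.
\end{theorem}

The identifier returns this candidate.

\begin{remark}\label{re:gram}
For a basic plant with known delay and unknown $q$, the candidate can be found by finite linear algebra, in the manner of \cite{FS}. On the fitting interval put $G(t)=e(t)+e(t-2)-2u(t-h)$, so that $G-qM=-2d(\cdot-h)$. The function $M$ is not an exponential polynomial there, since otherwise every $\hat q$ would give a candidate. Let $I$ denote integration from the left endpoint. Increase $N$ until the Gram matrix of
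\[
1,t,\dots,t^{N-1},\qquad I^jG,\ I^jM\quad(0\le j\le N)
\]
is singular. This happens because $d\in\E$. Let $a_j$ and $b_j$ be the coefficients of $I^jG$ and $I^jM$ in a nontrivial linear relation. Then $\sum_j(qa_j+b_j)I^jM$ is an exponential polynomial, which forces $b_j=-qa_j$ for all $j$. Hence the $a_j$ are not all zero, and we obtain both $q$ and the equation $\sum_ja_jd^{(N-j)}=0$ that continues $d$.
\end{remark}

\subsubsection{Predictor design}
Let $\rho$ be the inverse of $\mu$, and let $X_1\in\mathcal M(h)$ be its restriction to $[0,h)$. The measure $\delta_0-\mu*X_1=\mu*(\rho-X_1)$ is supported in both $[0,h+2\ell]$ and $[h,\infty)$. Hence there is a finite measure $X_2$ on $[0,2\ell]$ such that
\begin{equation}\label{bezout}
X_1*\mu+\delta_h*X_2=\delta_0.
\end{equation}
Both $X_1$ and $X_2$ are determined by $\mu$ and $h$. The predictor is
\begin{equation}\label{pred}
P(t)=\big(X_1*(u-d)\big)(t)+(X_2*e)(t).
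\end{equation}

\begin{theorem}\label{th:pred}
For every plant and every $u\in\mathcal U$, we have $P(t)=e(t+h)$ for all $t\ge\tau+2\ell$.
\end{theorem}

\subsection{Error-based feedback controller}
The controller applies the probe up to time $T_0$ and identifies $(\mu,h,d)$. It then sets
\[
\alpha=\mu(\{0\}),\qquad \zeta(t)=P(T_0)\max\{0,\,1-(t-T_0)/\eta\},
\]
and, for $t>T_0$,
\begin{equation}\label{fb}
u(t)=d(t)+\alpha\Big[\zeta(t)-(X_2*e)(t)-\int_{(0,h)}(u-d)(t-\sigma)X_1(d\sigma)\Big].
\end{equation}
Equation \eqref{fb} is the same as $P(t)=\zeta(t)$. By Lemma \ref{le:inv} applied to $X_1$, it determines $u$ causally from $e$.

\begin{theorem}\label{th:main}
In each of Cases I--III, for every exosystem and every compatible initial state, the closed loop has a unique solution with $u\in\mathcal U$ and $(w,w_t)\in C([0,\infty);\mathcal H)$. It satisfies
\begin{align}
e(t)&=0, && t\ge T_0+\tau+\ell+\eta,\label{zero}\\
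w(\cdot,t)=\Pi v(t),\quad u(t)&=d(t), && t\ge T_0+2\ell+\eta.\label{steady}
\end{align}
In particular, the error vanishes from time $2\bar\tau+3+3\eta$ on in Cases I and II, and from time $2\bar\tau+5\bar\ell+3\eta$ on in Case III. If $v$ is bounded, then so are $u$ and $\|(w,w_t)\|_{\mathcal H}$.
\end{theorem}

Since $e$ is locally bounded, \eqref{zero} implies exponential convergence at every rate.

\begin{remark}\label{re:noise}
After $T_0$ the controller is a linear feedback that also removes later perturbations. Suppose that it reads $e+n_1$ and that the plant receives $u+n_2$, where $n_1,n_2\in H^1_{\rm loc}$ vanish up to $T_0$. Theorem \ref{th:pred} gives
\[
e(t+h)=\zeta(t)+(X_1*n_2)(t)-(X_2*n_1)(t),\qquad t\ge T_0.
\]
Such perturbations therefore affect the error with finite gain and finite memory. The identification, by contrast, needs exact data. Outside Remark \ref{re:gram} we specify it by a uniqueness statement and give no numerical algorithm. We claim no robustness to errors in the identified triple. For the conflict between finite-time convergence and delay margins, see \cite{AAMD}.
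\end{remark}

\subsection{Minimal settling time}
The next theorem shows that only the term $3\eta$ can be reduced in the worst-case times above.

\begin{theorem}\label{th:lower}
Suppose that one of the following holds:
\begin{itemize}
\item[(a)] $\mathcal P=\mathcal C(\{q\},\{\tau\})$ and $T<2\tau+3$;
\item[(b)] $\mathcal P=\mathcal C(\{q_1,q_2\},\{\tau\})$ with $q_1\ne q_2$ and $\tau>1$, and $T<2\tau+5$;
\item[(c)] $\mathcal P=\mathcal G(\bar\tau,\bar\ell)$ and $T<2\bar\tau+5\bar\ell$.
\end{itemize}
Then, for every controller admissible for $\mathcal P$, the supremum of $|e(t)|$ over all $t\ge T$ and all plants in $\mathcal P$ is infinite. Part (a) remains true if the exosystem is restricted to one harmonic oscillator of unknown frequency, as in \cite{WHHZ}.
\end{theorem}

Let $\eta\to0$ in Theorem \ref{th:main}, using Case III with $\bar\ell=1$ for basic plants not covered by Cases I and II. Let $\tau\to\bar\tau$ within $\mathcal T$ in Theorem \ref{th:lower}. This yields the main result.

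\begin{corollary}\label{co}
For every nonempty $Q\subset\R$ and every nonempty bounded $\mathcal T\subset[0,\infty)$ with $\bar\tau=\sup\mathcal T$,
\[
T^*(\mathcal C(Q,\mathcal T))=
\begin{cases}
2\bar\tau+3, & \text{if $Q$ is a single point or }\bar\tau\le1,\\
2\bar\tau+5, & \text{otherwise}.
\end{cases}
\]
Moreover, $T^*(\mathcal G(\bar\tau,\bar\ell))=2\bar\tau+5\bar\ell$ for all $\bar\tau\ge0$ and $\bar\ell>0$.
\end{corollary}

\begin{remark}
The threshold has a simple cause. The proofs show that $q$ stays hidden when $u(1+s)-y(s)$ is an exponential polynomial in $s$. The value $y(s)$ reaches the controller at time $\tau+s$. If $\tau\le1$, it arrives in time for the choice of $u(1+s)$. If $\tau>1$, the input is already fixed by then, and a suitable initial state imitates it for a whole round trip.
\end{remark}

\section{Proof of main results}

\subsection{Proof of Theorem \ref{th:id}}
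The probe is well defined in Case II. Indeed, \eqref{probe2} uses only $e|_{[0,2]}$, which by Lemma \ref{le:wp} is fixed by $u|_{[0,1]}=0$. The right-hand side of \eqref{probe2} is square integrable.

By \eqref{io}, the true triple is a candidate in every case. Let $(\hat\mu,\hat h,\hat d)$ be any candidate. It suffices to prove that $\hat\mu=\mu$ and $\hat h=h$. Then $\hat d=d$ on an interval, and hence everywhere by analyticity.

\medskip
\noindent\textbf{Step 1. Cases I and III.}
In Case I, subtracting the two fitting equations shows that $(\delta_h-\delta_{\hat h})*\varphi$ agrees with an element of $\E$ on $[\bar\tau+2,T_0]$. Lemma \ref{le:probe} gives $\hat h=h$.

In Case III, let $t\in[\bar\tau+4\bar\ell,T_0]$. Both fitting equations hold on $[t-2\bar\ell,t]$, and they involve $u$ only on $[0,T_0]$, where $u=\varphi$. The identity $\hat\mu*(\mu*e)=\mu*(\hat\mu*e)$ therefore gives
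\[
(\nu*\varphi)(t)=(\hat\mu*d)(t-h)-(\mu*\hat d)(t-\hat h),\qquad \nu=\hat\mu*\delta_h-\mu*\delta_{\hat h}.
\]
The right-hand side belongs to $\E$, so $\nu=0$ by Lemma \ref{le:probe}. The supports of $\hat\mu*\delta_h$ and $\mu*\delta_{\hat h}$ begin at $h$ and $\hat h$, respectively. Hence $\hat h=h$, and then $\hat\mu=\mu$.

\medskip
\noindent\textbf{Step 2. The delay in Case II.}
Suppose that $\Delta=|h-\hat h|>0$. Both fitting equations hold at $t=\max\{h,\hat h\}+1+s$ for $0\le s\le2\eta$. For these $t$ we have $t-2\ge\tau$, so $M$ is of class $C^1$. Subtracting the equations and using \eqref{muq}, we find that
\[
s\longmapsto u(1+s)-u(1+\Delta+s)
\]
is of class $C^1$ on $[0,2\eta]$. By \eqref{probe2} and the monotonicity of $e^\sharp$, the derivative $u'$ is bounded above on $[1+\Delta,T_0]$. On the other hand, $u'(1+s)\ge s^{-1/3}$ for almost every $s\in(0,\eta)$. This is a contradiction, so $\hat h=h$.

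\medskip
\noindent\textbf{Step 3. The spring constant in Case II.}
Suppose that $\hat q\ne q$. Subtracting the fitting equations now shows that $M$ is an exponential polynomial on $[\tau+2,T_0]$. Since $M'(t)=e(t)-e(t-2)$, equation \eqref{io} can be written as
\[
u(t-h)-e(t-2)=d(t-h)+\tfrac12\big[M'(t)-qM(t)\big].
\]
Hence $\psi(s)=u(1+s)-e(\tau+s)$ is of class $C^1$ on $[0,2\eta]$.

If $\tau<1$, then \eqref{rearr} and \eqref{probe2} give
\[
\psi(s)-\psi(0)\ge\tfrac32s^{2/3},\qquad 0<s<\min\{\eta,1-\tau\}.
\]
If $\tau=1$, then \eqref{probe2} gives $\psi'(s)\le-(s-\eta)^{-1/3}$ for almost every $s\in(\eta,2\eta)$. Both conclusions contradict $\psi\in C^1[0,2\eta]$. Thus $\hat q=q$. \qed

\subsection{Proof of Theorem \ref{th:pred}}
Convolve \eqref{bezout} with $e$ and evaluate at $t+h$:
\[
e(t+h)=\int_{[0,h)}(\mu*e)(t+h-\sigma)X_1(d\sigma)+(X_2*e)(t).
\]
In the integral, $t+h-\sigma>t\ge\tau+2\ell$. By \eqref{io}, the integrand equals $(u-d)(t-\sigma)$, so the right-hand side is $P(t)$. \qed

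\subsection{Proof of Theorem \ref{th:main}}
\noindent\textbf{Step 1. Well-posedness.}
The probe belongs to $H^1(0,T_0)$ and vanishes at $0$. By Lemma \ref{le:wp}, it determines $e$ on $[0,T_0+h]$, whatever input follows it. By Theorem \ref{th:id}, the identifier returns the true triple. Since $T_0\ge\tau+2\ell$, Theorem \ref{th:pred} gives $\zeta(T_0)=e(T_0+h)$. Therefore
\[
e^*(t)=
\begin{cases}
e(t), & \tau\le t\le T_0+h,\\
\zeta(t-h), & t\ge T_0+h,
\end{cases}
\]
belongs to $H^1_{\rm loc}[\tau,\infty)$.

Continue the probe for $t\ge T_0$ by \eqref{ff}. This continuation is locally of class $H^1$. It agrees with the probe at $T_0$, by \eqref{io} at time $T_0+h$. We thus obtain an input $u\in\mathcal U$.

Let $e$ be the error produced by this input. The functions $e$ and $e^*$ agree on $[\tau,T_0+h]$, and both satisfy \eqref{io} afterwards. Lemma \ref{le:inv} gives $e=e^*$. By Theorem \ref{th:pred},
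\[
P(t)=e(t+h)=\zeta(t),\qquad t\ge T_0,
\]
which is \eqref{fb}. We have therefore constructed a closed-loop solution. It is unique, as noted in Subsection 2.1.

\medskip
\noindent\textbf{Step 2. Regulation.}
Since $\zeta=0$ on $[T_0+\eta,\infty)$, we obtain \eqref{zero}. Equivalently, $y=0$ on $[T_0+\ell+\eta,\infty)$. By \eqref{flat}, $\varepsilon(\cdot,t)=0$ for $t\ge T_0+2\ell+\eta$. Together with \eqref{eps}, this gives \eqref{steady}. Boundedness follows from \eqref{steady} and continuity on the preceding compact interval. \qed

\subsection{Proof of Theorem \ref{th:lower}}\label{sec:lower}
Fix an admissible controller. In part (c), rescale $x$ and $t$ so that $\bar\ell=1$, and take $\tau=\bar\tau$. We use only plants with
\[
\ell=1,\qquad a=c=0,\qquad r\ne\pm1,\qquad p_1=p_2=p_4=0.
\]
For these plants $\Pi=0$, $y=w(0,\cdot)$, and $e=0$ on $[0,\tau)$. Moreover,
\[
\mu=\alpha\delta_0+\beta\delta_2+\kappa\mathbf 1_{(0,2)}\,d\sigma,\qquad
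\alpha=\frac{1-r}{2b},\quad \beta=\frac{1+r}{2b}\ne0,\quad \kappa=-\frac q{2b}.
\]
Put $f(t)=u(t-1)$ and $g(t)=d(t-1)$. Equation \eqref{io} becomes
\begin{equation}\label{yeq}
(\mu*y)(t)=f(t)-g(t),\qquad t\ge2.
\end{equation}
Since $d=-p_3v/b$, the function $g$ can be any trigonometric polynomial, that is, any finite real combination of $\cos\omega t$ and $\sin\omega t$ with $\omega\ge0$. Causality means that
\begin{equation}\label{causal}
y|_{[0,t]}\ \text{ determines }\ f|_{[1,\,t+\tau+1]}.
\end{equation}
For $Y\in H^1(0,2)$, let $f_Y$ be the function on $[1,3+\tau]$ that the controller produces when $y=Y$ on $[0,2]$. It does not depend on $\mu$ or $g$. We first show that the initial state can produce any such record, subject to one scalar condition.

\begin{lemma}\label{le:record}
For every $Y\in H^1(0,2)$ we have $f_Y\in H^1(1,3+\tau)$. If $\mu$ and $g$ are as above, are allowed by the class, and satisfy
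\begin{equation}\label{match}
(\mu*Y)(2)=f_Y(2)-g(2),
\end{equation}
then some compatible initial state gives $y=Y$ on $[0,2]$ in closed loop.
\end{lemma}

\begin{proof}
Let $z\in H^1_{\rm loc}[-1,\infty)$ satisfy $(\mu*z)(1)=-g(1)$. Then
\[
w(x,t)=\frac{1-r}2z(t+x)+\frac{1+r}2z(t-x)-\frac q2\int_{t-x}^{t+x}z(\sigma)\,d\sigma
\]
solves \eqref{plant} with trace $w(0,\cdot)=z$ and shifted input $f=g+\mu*z$. Its initial state is compatible. By Lemma \ref{le:wp}, the closed loop started from this state also has trace $z$ on $[0,1]$.

Extend $Y$ to such a function $z$. The condition at $t=1$ can be met by changing $z$ near $-1$, because $\beta\ne0$. The resulting closed loop has $y=Y$ on $[0,1]$, and so $f=f_Y$ on $[1,2]$. Admissibility gives $f_Y\in H^1(1,2)$ and $f_Y(1)=0$.

Now redefine $z$ on $[-1,0]$ by requiring, for $1\le t\le2$,
\[
\beta z(t-2)+\kappa\int_{t-2}^0z=f_Y(t)-g(t)-\alpha Y(t)-\kappa\int_0^tY.
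\]
This is a linear differential equation for $\int_{t-2}^0z$ with right-hand side in $H^1(1,2)$. It has a solution with $z\in H^1(-1,0)$. At $t=2$, condition \eqref{match} gives $z(0)=Y(0)$. Thus the new $z$ is in $H^1_{\rm loc}[-1,\infty)$ and satisfies $\mu*z=f_Y-g$ on $[1,2]$. In particular, $(\mu*z)(1)=-g(1)$.

Start the closed loop from the corresponding initial state. Then $y=Y$ on $[0,1]$, so $f=f_Y=g+\mu*z$ on $[1,2]$. By Lemma \ref{le:wp}, $y=z=Y$ on $[0,2]$. Hence $f=f_Y$ on $[1,3+\tau]$, and this function is in $H^1$ by admissibility. Since \eqref{match} can always be met by a single sinusoid $g$, the first assertion holds for every $Y$.
\end{proof}

\noindent\textbf{Step 1. Proof of (a).}
Choose $t_1\in(2,3+\tau)$ with $t_1\ge T-\tau$. Apply Lemma \ref{le:record} with $Y=0$ and
\[
g(t)=f_Y(2)\cos\omega(t-2)-N\sin\omega(t-2).
\]
On $[2,3+\tau]$ we have $f=f_Y$, whatever $N$ and $\omega$ are. By \eqref{yeq} and \eqref{solve}, $y(t_1)$ is an affine function of $N$ with slope
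\[
\int_{[0,\,t_1-2)}\sin\big(\omega(t_1-2-\sigma)\big)\rho(d\sigma).
\]
This is the sine transform of a finite measure on $(0,t_1-2]$, and that measure is nonzero because $\rho(\{0\})\ne0$. Hence the slope is nonzero for some $\omega>0$. Letting $N\to\infty$ makes $e(t_1+\tau)=y(t_1)$ unbounded.

\medskip
\noindent\textbf{Step 2. A record that imitates the input.}
We turn to (b), where $\tau>1$. By Lemma \ref{le:record}, the formula $(\Phi Y)(s)=f_Y(s+2)$ defines a map $\Phi$ from $H^1(0,2)$ to itself. Suppose that two records agree at all $s<\sigma$, where $\sigma\ge0$. The corresponding errors agree before time $\sigma+\tau$, and so do the inputs. Hence the two images under $\Phi$ agree at all $s<\sigma+\tau-1$.

By induction, $\Phi^j(0)$ and $\Phi^{j+1}(0)$ agree at all $s<j(\tau-1)$. Taking $j(\tau-1)>2$, we obtain $Y\in H^1(0,2)$ such that
\begin{equation}\label{fix}
f_Y(t)=Y(t-2),\qquad 2\le t\le4.
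\end{equation}

\medskip
\noindent\textbf{Step 3. Two plants that share this record.}
Let $m$ be any trigonometric polynomial with
\begin{equation}\label{m}
m(2)=\int_0^2Y,\qquad m'(2)=Y(2)-Y(0).
\end{equation}
Put $g_i=(q_im-m')/2$ for $i=1,2$. Define $\tilde y=Y$ on $[0,2]$ and $\tilde y(t)=Y(t-2)+m'(t)$ on $[2,4]$. By \eqref{m}, $\tilde y$ is continuous and $\int_{t-2}^t\tilde y=m(t)$ on $[2,4]$. With \eqref{fix}, this gives
\[
(\mu_{q_i}*\tilde y)(t)=Y(t-2)+\tfrac12m'(t)-\tfrac12q_im(t)=f_Y(t)-g_i(t),\qquad 2\le t\le4.
\]
At $t=2$ this is \eqref{match}. So the plant with data $(q_i,g_i)$ has an initial state whose closed-loop trace $y_i$ equals $Y$ on $[0,2]$. Its shifted input equals $f_Y$ on $[1,3+\tau]$, which contains $[2,4]$. By Lemma \ref{le:inv}, $y_1=y_2=\tilde y$ on $[0,4]$.

By \eqref{causal}, the two closed loops have the same $f$ on $[1,5+\tau]$. Put $z=y_1-y_2$ and $Z=q_1y_1-q_2y_2$. Subtracting the two equations \eqref{yeq} eliminates the input:
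\begin{equation}\label{diff}
z(t)+z(t-2)-\int_{t-2}^tZ+(q_1-q_2)m(t)=0,\qquad 2\le t\le5+\tau.
\end{equation}

\medskip
\noindent\textbf{Step 4. Proof of (b).}
Choose $4+\tau<t_0<t_1<5+\tau$ with $t_0\ge T-\tau$. There are trigonometric polynomials $m_N$ that satisfy \eqref{m}, are bounded in $C^1[2,t_0]$, and have $m_N(t_1)\to\infty$. To construct them, take a smooth function that vanishes on $[2,t_0]$ and equals $N$ at $t_1$. Approximate it within distance $1$ in $C^1[2,t_1]$ by a trigonometric polynomial. Then add the combination of $\cos(t-2)$ and $\sin(t-2)$ that enforces \eqref{m}; its coefficients are bounded in $N$.

Apply Step 3 with $m=m_N$. On $[2,3+\tau]$, the trace $y_i$ solves \eqref{yeq} with the fixed history $Y$, the fixed input $f_Y$, and a function $g_i$ that is bounded in $N$. By \eqref{solve}, $y_1$ and $y_2$ are bounded on $[0,3+\tau]$ uniformly in $N$. Subtracting \eqref{diff} at $t_0$ from \eqref{diff} at $t_1$ gives
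\begin{align*}
z(t_1)-z(t_0)-\int_{t_0}^{t_1}Z
={}&z(t_0-2)-z(t_1-2)-\int_{t_0-2}^{t_1-2}Z\\
&-(q_1-q_2)\big[m_N(t_1)-m_N(t_0)\big].
\end{align*}
Since $t_1-2<3+\tau$, the first three terms on the right stay bounded, while the last is unbounded. Hence $y_1$ or $y_2$ is unbounded on $[t_0,t_1]$ as $N\to\infty$. Since $t_0+\tau\ge T$, this proves (b).

\medskip
\noindent\textbf{Step 5. Proof of (c).}
Take $q=0$ and the two pairs $(r,b)=(0,\frac12)$ and $(r,b)=(\frac13,\frac13)$. Equation \eqref{yeq} becomes
\begin{equation}\label{beta}
y_i(t)+\beta_iy_i(t-2)=f_i(t)-g(t),\qquad \beta_1=1,\quad\beta_2=2.
\end{equation}
Let $Y=0$, and choose $t_1\in(4+\tau,5+\tau)$ with $t_1\ge T-\tau$. By trigonometric interpolation, choose $g$ so that $f_Y-g$ equals $N$ at $t_1-2$ and vanishes at $2$ and at all points $t_1-2j\ge2$ with $j=2,3,\dots$. Lemma \ref{le:record} provides initial states with $y_1=y_2=0$ on $[0,2]$.

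On $[2,4]$, equation \eqref{beta} reads $y_i=f_i-g$. Applying \eqref{causal} twice gives $y_1=y_2$, first on $[0,3]$ and then on $[0,4]$. Hence $f_1=f_2$ on $[1,5+\tau]$.

Since $f_i=f_Y$ on $[1,3+\tau]$, iterating \eqref{beta} along the points $t_1-2j$ gives $y_i(t_1-4)=0$ and $y_i(t_1-2)=N$. Therefore
\[
y_1(t_1)-y_2(t_1)=(\beta_2-\beta_1)N=N.
\]
One of the two errors at time $t_1+\tau\ge T$ has modulus at least $N/2$, and $N$ is arbitrary. \qed

\section{An explicit example}
For a basic plant with $\tau\le1$, the feedback has a short closed form. By \eqref{io} and \eqref{muq},
\[
M'(t)=qM(t)+2(u-d)(t-h)-2e(t-2),\qquad t\ge\tau+2.
\]
Variation of constants shows that $M(t+h)$ equals
\[
\hat M(t)=\ee^{qh}\int_{t-2}^te(\sigma)\,d\sigma+2\int_0^h\ee^{q\sigma}\big[(u-d)(t-\sigma)-e(t+\tau-1-\sigma)\big]d\sigma,
\]
which is available at time $t$. The feedback \eqref{fb} becomes
\[
u(t)=d(t)+\tfrac12\big[\zeta(t)+e(t+\tau-1)-q\hat M(t)\big].
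\]

Consider the example simulated in \cite{WHHZ}, with $q=1$, distributed disturbance $2x\sin(t/2)$, no boundary disturbances, and reference $2\sin(t/2)$. The regulator equations give
\[
\Pi(x)v(t)=2\Big(\cos\frac x2-2\sin\frac x2\Big)\sin\frac{t+\tau}2+\Big(16\sin\frac x2-8x\Big)\sin\frac t2,
\]
and $d(t)$ is the value of this expression at $x=1$. For the three delays $\tau=0.1,\,0.5,\,1$ used there, take Case II with $\bar\tau=\tau$. By Theorem \ref{th:main}, the error is exactly zero from times $3.2+3\eta$, $4+3\eta$ and $5+3\eta$ on, respectively. This holds for every compatible initial state, although the controller is given neither $q$ nor the number of frequencies.

If the delay is raised from $1$ to $1.01$, Corollary \ref{co} shows that the minimal settling time rises from $5$ to $5.02$ when $q$ is known, and from $5$ to $7.02$ when $q$ is unknown.

\section{Conclusions}
One delayed, noise-free error measurement suffices for exact regulation of an unstable string with an arbitrary finite-dimensional linear exosystem. Only upper bounds on the delay and the length are needed. The minimal settling time is $2\bar\tau+5\bar\ell$ for the full class of strings considered here. For the basic plant it is $2\bar\tau+3$ or $2\bar\tau+5$, and the larger value occurs exactly when the spring constant is uncertain and the delay may exceed the travel time.

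Two questions remain open. The first is how accurately one can regulate near the minimal time when the identification data are noisy. The second concerns exosystems of known dimension. Our proofs of Theorem \ref{th:lower}(b) and (c) use several frequencies, and we do not know whether these bounds persist for a single harmonic oscillator.

\appendix

\section{Proof of Lemma \ref{le:wp}}
It suffices to treat \eqref{eps}, for which we use the standard method of characteristics. Put $R_\pm=\varepsilon_t\pm\varepsilon_x$ and $F=a\varepsilon+c\varepsilon_t$. For compatible data, \eqref{eps} is equivalent to
\begin{equation}\label{char}
\left\{
\begin{array}{l}
(\partial_t\mp\partial_x)R_\pm=F,\qquad \varepsilon=y+\frac12\int_0^x(R_+-R_-),\\
R_+(0,t)=(1-r)y'-qy,\qquad R_-(0,t)=(1+r)y'+qy,\\
R_+(\ell,t)+R_-(\ell,t)=2b(u-d)'(t),
\end{array}\right.
\end{equation}
where boundary values are understood as traces in $L^2_{\rm loc}$.

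Let $t_*\le\ell$, and regard $F\in C([0,t_*];L^2)$ as given. Integration along characteristics yields the outgoing traces $R_+(0,\cdot)$ and $R_-(\ell,\cdot)$ in $L^2(0,t_*)$. Since $r\ne1$, the equation for $R_+(0,\cdot)$ determines $y\in H^1(0,t_*)$. The other two boundary equations give the incoming traces, and hence $R_\pm\in C([0,t_*];L^2)$.

The resulting affine map $F\mapsto a\varepsilon+c(R_++R_-)/2$ on $C([0,t_*];L^2)$ has Lipschitz constant $O(t_*)$, independently of the initial state and the input. It is a contraction for small $t_*$. Repeating the step gives a unique global solution with the stated regularity. In every iterate, the values in the region $x+t\le\ell+t_0$ involve only $u|_{[0,t_0]}$. The same is then true of the solution, which proves the last assertion. \qed

\section{Proof of Lemma \ref{le:flat}}
Fix bounded Borel representatives of $a$ and $c$. For $t\ge x$, integrate \eqref{char} along characteristics from $x=0$, and then integrate $\varepsilon_x=(R_+-R_-)/2$ in $x$. This gives
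\begin{align}\label{side}
\varepsilon(x,t)={}&\frac{1-r}2y(t+x)+\frac{1+r}2y(t-x)-\frac q2\int_{t-x}^{t+x}y+(\mathcal V\varepsilon)(x,t),
\end{align}
where
\begin{align*}
(\mathcal Vz)(x,t)={}&-\frac12\int_0^xa(\xi)\int_{t-x+\xi}^{t+x-\xi}z(\xi,s)\,ds\,d\xi\\
&-\frac12\int_0^xc(\xi)\big[z(\xi,t+x-\xi)-z(\xi,t-x+\xi)\big]d\xi.
\end{align*}
Substitute the right-hand side of \eqref{flat} into \eqref{side}. The terms in $y(t+x)$ and $y(t-x)$ balance, because $A'=-cA/2$ and $B'=cB/2$. The remaining terms balance if $k=k_0+\mathcal Vk$, where $k$ and $k_0$ vanish for $|\sigma|>x$ and, for $|\sigma|\le x$,
\begin{align*}
k_0(x,\sigma)={}&-\frac q2+\frac14(cA)\Big(\frac{x-\sigma}2\Big)-\frac14(cB)\Big(\frac{x+\sigma}2\Big)\\
&-\frac12\int_0^xa(\xi)\big[A(\xi)\mathbf 1_{\{|\sigma+\xi|\le x-\xi\}}+B(\xi)\mathbf 1_{\{|\sigma-\xi|\le x-\xi\}}\big]d\xi.
\end{align*}
With $C=\ell\sup|a|+\sup|c|$, we have
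\[
|(\mathcal Vz)(x,t)|\le C\int_0^x\sup_{|s-t|\le x-\xi}|z(\xi,s)|\,d\xi.
\]
Hence $|\mathcal V^jk_0|\le\sup|k_0|\,(Cx)^j/j!$. The series $k=\sum_{j\ge0}\mathcal V^jk_0$ therefore converges uniformly, is supported in $|\sigma|\le x$, and solves the kernel equation. The same estimate shows that \eqref{side} has at most one bounded solution on each characteristic triangle. This proves \eqref{flat}. If $a=c=0$, then $k=k_0=-q/2$. \qed

\section{Proof of Lemma \ref{le:inv}}
Write $\mu=\alpha(\delta_0-\nu)$ with $\nu(\{0\})=0$. By dominated convergence, $\int\ee^{-\gamma\sigma}|\nu|(d\sigma)<1$ for large $\gamma$. This weighted norm is submultiplicative under convolution. Hence $\rho=\alpha^{-1}\sum_{j\ge0}\nu^{*j}$ converges in it and has the stated properties.

A function $z$ with the given history, extended by zero to the left, solves the equation exactly when
\[
\mu*(z-z_0)=(F-\mu*z_0)\mathbf 1_{(t_0,\infty)}\quad\text{on }\R.
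\]
Convolution with $\rho$ shows that this is equivalent to \eqref{solve}. \qed

\section{Proof of Lemma \ref{le:probe}}
The function $\nu*\varphi$ is real analytic and belongs to the Schwartz class. By assumption, there is a nonzero polynomial $p$ such that $p(d/dt)(\nu*\varphi)$ vanishes on an interval, and hence on $\R$. Taking Fourier transforms gives
\[
p(i\xi)\,(\mathcal F\nu)(\xi)\,\xi\,\ee^{-\xi^2/4}=0,\qquad\xi\in\R.
\]
Thus the continuous function $\mathcal F\nu$ vanishes outside a finite set. It is therefore identically zero, and $\nu=0$. \qed

\end{document}
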